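\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hX}{\hat X}
\newcommand{\bG}{\bar G}
\DeclareMathOperator{\tr}{tr}

\title{Every Memory Is a Replay Buffer:\\ The Exact Price of Backward Knowledge Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner can improve on an old task when later tasks reveal structure that it could not see at the time. This backward knowledge transfer depends on what was stored about the old task, and many methods store weights, gradients, curvature or subspaces in order to avoid replaying data. We show that in high dimension every such memory is a form of replay. Our setting is Bayesian, with any bounded input distribution, a shared noisy first layer with a Gaussian prior, and arbitrary layers above it. We prove that any $S$-bit memory can be converted into a buffer of synthetic inputs that is essentially as good for all future learning. The number of extra bits depends neither on $S$ nor on the input dimension. For isotropic Gaussian inputs this identifies the asymptotically optimal memory for every budget, head and bounded loss: it is a noisy linear mixture of the old inputs. We then solve for the best mixture on single-index tasks with $n$ examples in dimension $d\gg n$. For every link function, one gradient is optimal among all memories of $o(nd)$ bits, with the exact constant. For least squares we obtain the whole curve from one gradient to joint training.
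\end{abstract}

\section{Introduction}

Experience is often understood only in hindsight. An agent that meets a task with few examples in high dimension cannot tell which features matter. Later tasks may identify those features, and the old examples would then be enough to solve the old task. In continual learning (CL) this improvement is called backward knowledge transfer \cite{gem}. Its difficulty is one of timing: the agent has to decide what to keep before it knows what will be useful.

CL methods are usually classified by what they keep. Experience replay keeps examples \cite{er}, regularization keeps weights and curvature \cite{ewc}, and orthogonal projection keeps input subspaces \cite{gpm}. Lin, Yang, Fan and Zhang \cite{cuber} asked when and how old tasks can be improved with fixed capacity and no replay. Their method, CUBER, keeps a subspace and a gradient for each task and obtains positive backward transfer in experiments. Its analysis compares two update rules. It leaves open how much transfer such a memory can support, and whether a cleverer summary could match joint training at a small fraction of the size of the data.

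We therefore ask: \emph{Among all ways of storing $S$ bits about old tasks, which allows the most backward transfer, and how much does it allow?} The set of all encoders has no evident structure, and it includes neural networks, generative models and hash functions. We show that it nevertheless has a normal form.

There are three contributions. 1) For any bounded input distribution, every memory can be refined at a dimension-free cost so that its posterior is close to the posterior given a synthetic training set with Gaussian feature noise (Theorem~\ref{thm:1}). Replaying this set is then as good as any use of the original memory. 2) For isotropic inputs, optimizing over all encoders reduces exactly to choosing one $n\times n$ mixing matrix (Theorem~\ref{thm:2}). 3) For single-index tasks we find the best matrix (Theorem~\ref{thm:3}). A single gradient gives an explicit fraction of the statistical efficiency of joint training. Nothing improves on it until the memory is a constant fraction of the size of the data. For least squares we also determine the optimal memory and its error at all larger budgets.

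\section{Related work}

\textbf{Memory in continual learning.~} Worst-case lower bounds on memory are given in \cite{knoblauch,cpp}. Xu \cite{xu} bounds the number of bits needed to protect old regression losses against a later edit, and sharpens the memorization bounds of \cite{brown}. Li, Wu and Braverman \cite{lwb} obtain a trade-off between memory and risk within the class of quadratic regularizers, and pose the corresponding question for replay and projection methods. Synthetic memories are constructed in \cite{pseudo,kprior,jung}, and the balance between the number and the quality of stored examples is studied in \cite{wang}. The likelihood in our Definition~\ref{def:2} has the form used in sparse Gaussian processes \cite{qr}. These works design particular memories or bound the size of a memory for a particular problem. We know of no earlier result showing that one form of memory can replace all others for every network head and every future task.

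\textbf{Knowledge transfer.~} Conditions for backward transfer by specific procedures appear in \cite{cuber,riddle,lin23}. We use the shared linear representation that is standard in multi-task theory \cite{tripuraneni}, and allow arbitrary layers above it.

\textbf{Inference from compressed data.~} The general problem is surveyed in \cite{hanamari}. Lower bounds that are tight up to constants or logarithms are known for several models \cite{bho,dks,dudeja}. Bounds on Fisher information that hold at each fixed parameter, as in \cite{bho}, cannot give Theorem~\ref{thm:3}, because an encoder tuned to that parameter can store the score in $O(d)$ bits. Kipnis and Reeves \cite{kipnis} show that \emph{random} spherical codes act like Gaussian noise. Our converse says that \emph{every} code is dominated by one that does.

\textbf{Techniques.~} Lemma~\ref{lem:dec} is a variant of the measure decompositions of \cite{montanari,rt,austin,eldan}, with finitely many sub-Gaussian parts. The Gaussian noise in the buffer reflects the near-normality of random projections \cite{df,reeves}. Here the projection is correlated with the memory through the labels, and this is the main obstacle in the proof. We also use rejection sampling for channel simulation \cite{harsha} and the van Trees argument \cite{gill}. The statistic stored in Regime~1 is that of inverse regression \cite{sir}.

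\section{What could a memory retain about old tasks?}
\label{sec:3}

The old tasks have $n$ examples in total. Their inputs are the rows of a random matrix $X\in\RR^{n\times d}$, whose distribution is arbitrary subject to $\|X\|^2\le\tau$ for some $\tau\ge1$. Here $\|\cdot\|$ is the operator or Euclidean norm. The rows may be raw inputs or the outputs of a frozen network. All tasks share a first layer $B\in\RR^{d\times k}$. The features $Z$ and the labels $Y$ are generated by
\begin{equation}\label{eq:model}
Z=XB+N,\qquad Y\sim p(\cdot\mid Z,A).
\end{equation}
The matrices $B$ and $N$ have independent standard Gaussian entries. The variable $A$ collects all other parameters, such as deeper layers and task heads, and $X,B,N,A$ are independent. The prior of $A$ and the kernel $p$ are arbitrary, on standard Borel spaces. Taking $\tau$ large makes the feature noise as weak as desired relative to the signal.

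\begin{definition}[Memory]\label{def:1}
An $S$-bit memory is a possibly randomized function $M\in\{0,1\}^S$ of $(X,Y)$. After the old tasks, the learner has access to $M$ and $Y$ only.
\end{definition}

The state of any sequential learner, including its weights, is such a memory. We do not charge for the labels, which cost only $n\log_2c$ bits when there are $c$ classes.

\begin{definition}[Replay Buffer]\label{def:2}
A replay buffer is a pair $(\hX,\Sigma)$ of synthetic inputs $\hX\in\RR^{n\times d}$ and a positive semidefinite matrix $\Sigma\in\RR^{n\times n}$. Its replay posterior $\rho_{\hX,\Sigma}(\cdot\mid Y)$ is the law of $(B,Z,A)$ given $Y$ in the model
\[
Z=\hX B+(I+\Sigma)^{1/2}N,\qquad Y\sim p(\cdot\mid Z,A),
\]
where $\hX$ and $\Sigma$ are treated as constants.
\end{definition}

Replay thus means ordinary Bayesian training on the synthetic inputs and the true labels, with extra noise on the features. It uses no knowledge of the input distribution or of how the buffer was produced. Throughout, $C$ denotes absolute constants and $\log$ is the natural logarithm.

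\begin{theorem}\label{thm:1}
Let $M$ be any $S$-bit memory, let $L\ge2$ be an integer, and set
\[
\delta=\frac{C\tau^3n^2k\,(n+k+\log L)}{L}.
\]
There are a memory $M'$ of at most $S+L+Cn^2\log(n\tau L)$ bits that contains $M$, and a replay buffer $(\hX,\Sigma)$ determined by $(M',Y)$, with $\hX=\E[X\mid M',Y]$, such that the following hold.

(1) The true posterior is close to the replay posterior:
\[
\E\,\KL\big(P(B,Z,A\mid M',Y)\,\big\|\,\rho_{\hX,\Sigma}(\cdot\mid Y)\big)\le\delta.
\]

(2) Let $\cD$ be any future data generated from $(B,A)$, and take any loss in $[0,1]$ that depends on $(B,A)$ and a decision. A Bayes rule computed from the replay posterior and $\cD$ has expected loss at most $\sqrt{2\delta}$ above that of any rule based on $(M,Y,\cD)$.

(3) The expected total log-loss of the replay posterior in predicting $\cD$ is at most $\delta$ above that of any predictor based on $(M,Y)$.
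\end{theorem}

Neither $\delta$ nor the overhead depends on $S$ or $d$, and one buffer serves all futures and all losses. To see the scale, fix $k$ and $\tau$, and note that $d$-dimensional data at constant precision occupy order $nd$ bits. An overhead of $o(nd)$ bits gives $\delta\to0$ when $d\gg n^2$. It gives a vanishing error per example, $\delta=o(n)$, already when $d\gg n\log n$. Inputs of bounded norm always satisfy $\tau=O(n)$, so the overhead is then polynomial in $n$, $k$ and $1/\delta$.

Some refinement is unavoidable. Suppose $X$ is symmetric, $Y=Z$, and the memory records $X$ up to a global sign. Its posterior is a mixture of two Gaussians, whereas every replay posterior is Gaussian. One more bit repairs this. The proof shows in general that $L$ bits remove nearly all of the ambiguity about $X$ that later knowledge of $B$ could resolve. The remaining uncertainty then reaches the features only as Gaussian noise. Theorem~\ref{thm:1} is proved in Appendix~\ref{app:1}.

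\section{Continual learning with the optimal memory}
\label{sec:4}

Theorem~\ref{thm:1} turns the design of a memory into lossy reconstruction of the old inputs. We now carry out this design for \emph{isotropic inputs}, where $X$ has independent $\cN(0,\lambda/d)$ entries and $\lambda>0$ is the signal-to-noise ratio. Write $b=\lambda/(1+\lambda)$.

To measure the full potential for backward transfer, suppose that later tasks reveal the representation $B$ and say nothing about the old heads $A$. Fix a loss in $[0,1]$ that depends on $A$ and a decision. Let $\cR_d(S)$ be the infimum of its expectation over all $S$-bit memories and all rules based on $(M,Y,B)$.

For an $n\times n$ matrix $0\preceq K\prec I$, define the noisy mixture of the inputs and its rate by
\begin{equation}\label{eq:mix}
\tilde X=K^{1/2}X+(I-K)^{1/2}X^\circ,\qquad r(K)=-\tfrac12\log_2\det(I-K),
\end{equation}
where $X^\circ$ is an independent copy of $X$. Passing $\tilde X$ through $B$ leads to a problem in which $d$ no longer appears.

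\begin{definition}[Mixing Problem]\label{def:3}
Let $F,N,N'\in\RR^{n\times k}$ be independent standard Gaussian matrices, $Z=\sqrt\lambda F+N$, and $Y\sim p(\cdot\mid Z,A)$. The learner sees $Y$, chooses $K$ with $r(K)\le R$, observes $W=K^{1/2}F+(I-K)^{1/2}N'$, and makes a decision. The infimum of its expected loss is $\cR_{\rm mix}(R)$.
\end{definition}

\begin{theorem}\label{thm:2}
Fix $n,k,\lambda$, the prior of $A$, the kernel $p$ and the loss. For every $R\ge0$,
\[
\lim_{d\to\infty}\cR_d(\lfloor Rd\rfloor)=\cR_{\rm mix}(R).
\]
\end{theorem}

Hence no nonlinear processing of the old inputs improves on linear mixing, however nonlinear the task. Algorithm~\ref{alg} attains the limit. The function $\cR_{\rm mix}$ is continuous at $0$, so for fixed $n$ a memory of $o(d)$ bits is worth no more than the labels alone. The proof is in Appendix~\ref{app:2}.

\begin{algorithm}[t]
\caption{Backward transfer by noisy mixing}\label{alg}
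\begin{algorithmic}[1]
\State Input: old data $(X,Y)$, and a fixed codebook of matrices drawn from the input distribution;
\State Choose the mixing matrix $K$ from the labels, with $r(K)$ slightly below $S/d$;
\State Select a codeword distributed as $\tilde X$ in \eqref{eq:mix} by rejection sampling (Lemma~\ref{lem:code});
\State Store the index of the codeword and the labels, and discard $X$;
\State When later tasks have supplied $B$, refit the old heads from $Y$ and $\tilde XB$.
\end{algorithmic}
\end{algorithm}

It remains to choose $K$. Consider a \emph{single-index task}. The head $A=a$ is uniform on the unit sphere of $\RR^k$, with $k\ge2$. The labels are drawn independently as $y_i\sim p(\cdot\mid u_i)$, where $u=Za$. The loss of a unit vector $\hat a$ is $1-\langle\hat a,a\rangle^2$. For a single pair $u_1\sim\cN(0,1+\lambda)$, $y_1\sim p(\cdot\mid u_1)$, put
\[
\psi(y)=\E[u_1\mid y_1=y],\qquad J_1=\frac{\lambda\,\E\psi(y_1)^2}{(1+\lambda)^2}.
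\]
For \emph{least squares}, $y_i=u_i$, we have $J_1=b$. In this case also put
\[
\phi(R)=\frac{b^2\kappa^2}{1-b\kappa}\quad\text{with }\kappa=1-2^{-2R},\qquad R^*=\operatorname*{arg\,max}_{R>0}\frac{\phi(R)}{R}.
\]

\begin{theorem}\label{thm:3}
Fix $k$, $\lambda$ and the link $p$. Let $n\to\infty$ with $n/d\to0$.

(1) For any link, if $S=o(nd)$ and $S/d\to R\in(0,\infty]$, then
\[
n\,\cR_d(S)\to\frac{k-1}{(1-2^{-2R})\,J_1},
\]
where the limit is $\infty$ if $J_1=0$.

(2) For least squares, if $S/(nd)\to R\in(0,\infty)$, then
\[
n\,\cR_d(S)\to\frac{k-1}{b+\bar\phi(R)},\qquad
\bar\phi(R)=\begin{cases}R\,\phi(R^*)/R^*,&R\le R^*,\\ \phi(R),&R\ge R^*.\end{cases}
\]
\end{theorem}

The proof, in Appendix~\ref{app:3}, exhibits the optimal memory in each of three regimes.

\emph{Regime 1 (one gradient):} When $S=o(nd)$, it is optimal to spend all bits on the vector $\sum_i\psi(y_i)x_i$. Up to scale, this is the gradient at zero of the squared loss with targets $\psi(y_i)$. Once $S\gg d$, the error stays at $(k-1)/(nJ_1)$ over the whole range $d\ll S\ll nd$. In this range, adding subspaces, curvature or distilled examples gains nothing to first order. For even links, such as phase retrieval, $J_1=0$ and no memory in this regime attains an error of order $1/n$.

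\emph{Regime 2 (partial replay):} For least squares with $S\sim Rnd$ and $R<R^*$, it is optimal to store the gradient and about $nR/R^*$ orthonormal mixtures of the examples, each at $R^*$ bits per coordinate. More memory should buy more examples at the same precision. This precision always exceeds $0.9$ bits. It is about $1.3$, $2.6$ and $4.5$ bits for $\lambda=1$, $10$ and $100$.

\emph{Regime 3 (full replay):} For $R\ge R^*$, it is optimal to store the gradient and all examples at $R$ bits per coordinate. As $R\to\infty$, the denominator $b+\phi(R)$ tends to $\lambda$, its value under joint training.

For least squares, then, the error of the best compact memory is exactly $1+\lambda$ times that of joint training, in the limit. The lower bound in Regime~1 with $R=\infty$ uses the size of the memory only to show that $\E\|\hX\|_F^2=o(n)$. Consequently, a memory of \emph{any} size that beats one gradient by a constant factor allows a constant fraction of the variance of the old inputs to be reconstructed, given $o(nd)$ further bits.

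\section{Conclusion}

We have shown that, for networks with a shared Gaussian first layer, any memory of old tasks can be replaced by a buffer of synthetic inputs at a dimension-free cost. For isotropic inputs the best buffer is a noisy linear mixture of the data. For single-index tasks this answers the question of \cite{cuber} exactly. Backward transfer at the parametric rate is possible with a compact memory if and only if $J_1>0$. One gradient achieves all of it, and any further transfer requires partly storing the inputs.

\textbf{Impact and limitations.~} The results suggest comparing CL methods by the bits they store and the inputs they can reconstruct. They also caution against regarding a method as private merely because it keeps no raw examples. The analysis is Bayesian and uses the Gaussian prior and the feature noise of the first layer. It is informative when the input dimension is large compared with the sample size and the width of that layer. We do not claim that the overhead in Theorem~\ref{thm:1} is optimal. The extra bits are computed with access to all the old data, and our encoders use exponentially large codebooks. Efficient online versions remain open, as does a closed form for Regimes~2 and~3 beyond least squares.

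\newpage
\appendix
\section*{Appendix}

A random vector $v$ is $\sigma^2$-sub-Gaussian if $\log\E e^{\langle w,v-\E v\rangle}\le\sigma^2\|w\|^2/2$ for all $w$. We use the following standard facts.
\begin{itemize}
\item[(F1)] $\E_\nu f\le\KL(\nu\|\mu)+\log\E_\mu e^f$. In particular, if $\mu$ is $\sigma^2$-sub-Gaussian, the means of $\nu$ and $\mu$ are at squared distance at most $2\sigma^2\KL(\nu\|\mu)$.
\item[(F2)] If $\nu$ has density $f$ with respect to a standard Gaussian $\mu$, then $\KL(\nu\|\mu)\le\frac12\E_\nu\|\nabla\log f\|^2$ \cite{gross}. If $\mu$ is Gaussian with covariance at most $I$, then $W_2(\nu,\mu)^2\le2\KL(\nu\|\mu)$ \cite{talagrand}.
\item[(F3)] For a standard Gaussian $m\times m'$ matrix with $m\le m'$, each of the events $s_{\max}>\sqrt{m'}+\sqrt m+x$ and $s_{\min}<\sqrt{m'}-\sqrt m-x$ has probability at most $e^{-x^2/2}$ \cite{vershynin}.
\item[(F4)] If $\Psi,\Psi'\succeq cI$, then $\KL(\cN(m,\Psi)\|\cN(m',\Psi'))\le\|m-m'\|^2/(2c)+\|\Psi-\Psi'\|_F^2/(2c^2)$. Indeed, the covariance term is at most its symmetrization $\frac12\tr[\Psi^{-1}(\Psi-\Psi')\Psi'^{-1}(\Psi-\Psi')]$.
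\end{itemize}

\section{Proof of Theorem~\ref{thm:1}}
\label{app:1}

\begin{lemma}\label{lem:dec}
Let $v$ be a random vector with $\|v\|^2\le s$, let $T$ be any random variable, and put $\beta=L\log2/s$. There is a randomized function $H\in\{1,\dots,2^L\}$ of $(v,T)$ such that $P(H=2^L)\le C/L^2$ and, whenever $H<2^L$, the law of $v$ given $(T,H)$ is $1/\beta$-sub-Gaussian.
\end{lemma}

\begin{proof}
Let $\mu_1$ be the law of $v$ given $T$, and let $q=2^{-L/2}$. Given $\mu_j$, let $h$ maximize
\[
\Phi(h)=\log\int e^{\beta\langle h,v\rangle}d\mu_j(v)-\frac\beta2\|h\|^2 .
\]
The maximizers form a nonempty compact set. We take the lexicographically first, which is measurable in $T$. Let $d\nu_j\propto e^{\beta\langle h,v\rangle}d\mu_j$. Since $\nabla\Phi(h)=0$, the mean of $\nu_j$ is $h$. The inequality $\Phi(h+w/\beta)\le\Phi(h)$ reads $\log\int e^{\langle w,v-h\rangle}d\nu_j\le\|w\|^2/(2\beta)$, so $\nu_j$ is $1/\beta$-sub-Gaussian. Since $\Phi(h)\ge\Phi(0)=0$,
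\[
\frac{d\nu_j}{d\mu_j}(v)=e^{\beta\langle h,v\rangle-\beta\|h\|^2/2-\Phi(h)}\le e^{\beta\|v\|^2/2}\le\frac1q .
\]
Thus $\mu_{j+1}=(\mu_j-q\nu_j)/(1-q)$ is a probability measure, and
\[
\mu_1=\sum_{j<2^L}q(1-q)^{j-1}\nu_j+(1-q)^{2^L-1}\mu_{2^L}.
\]
Draw the component index $H$ from its conditional law given $(v,T)$. The last weight is at most $\exp(1-2^{L/2})\le C/L^2$.
\end{proof}

Let $G=XX^\top$. Let $\bG$ be a function of $X$ with finitely many values such that $0\preceq\bG-G\preceq\epsilon I$. Apply Lemma~\ref{lem:dec} to $v=X$ with the Frobenius norm, $s=n\tau$ and $T=(M,Y,\bG)$. Define
\[
U=(M,Y,\bG,H),\qquad \hX=\E[X\mid U],\qquad \Delta=X-\hX,\qquad \Sigma=\bG-\hX\hX^\top .
\]
By Jensen's inequality, $\|\hX\|^2\le\tau$ and $\hX\hX^\top\preceq\E[G\mid U]\preceq\bG$. So $(\hX,\Sigma)$ is a replay buffer. We repeatedly use that $U$ is a randomized function of $(X,Y)$.

\begin{proposition}\label{prop}
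With $\delta_0=n^2k(n+k+\log L)/L$, we have
\begin{align}
\E\big\|\E[\Delta\mid B,Z,A,U]\big\|_F^2&\le C\tau^2n^2k/L,\label{eq:a}\\
\E\big\|\E[\Delta^\top N\mid B,Z,A,U]\big\|_F^2&\le C\tau^2\delta_0,\label{eq:b}\\
\E\,\KL\big(P(B,Z,A\mid U)\,\|\,\rho_{\hX,\Sigma}(\cdot\mid Y)\big)&\le C\tau^3\delta_0+C\tau^2nk\epsilon^2.\label{eq:c}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: later knowledge hardly moves the mean of $X$.} Write $N=N_1+N_2$, where $N_1,N_2$ are independent with $\cN(0,1/2)$ entries. Put $Z_1=XB+N_1$ and $\Omega=(B,Z_1,Z,A)$. Then
\begin{equation}\label{eq:info}
I(X;\Omega\mid U)\le I(X;\Omega\mid Y)\le I(X;\Omega,Y)=I(X;Z_1\mid B)\le\frac{nk}2\log(1+2\tau)\le nk\tau .
\end{equation}
The first inequality holds because $U$ contains $Y$ and is independent of $\Omega$ given $(X,Y)$. The equality holds because $B$ is independent of $X$, and $(Z,A,Y)$ is independent of $X$ given $(B,Z_1)$. The next bound is the capacity of the Gaussian channel, as each entry of $XB$ has variance at most $\tau$.

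Let $D=\E[\Delta\mid\Omega,U]$. When $H<2^L$, (F1) gives $\|D\|_F^2\le(2/\beta)\KL(P(X\mid\Omega,U)\|P(X\mid U))$. In all cases $\|D\|_F^2\le4n\tau$. Therefore
\[
\E\|D\|_F^2\le2nk\tau/\beta+Cn\tau/L^2\le C\tau^2n^2k/L,
\]
and \eqref{eq:a} follows by Jensen's inequality.

The matrix $N_2-N_1$ is centered and independent of $(X,B,Z,A,U)$, and $N_2=Z-Z_1$ is a function of $\Omega$. Hence
\[
\E[\Delta^\top N\mid B,Z,A,U]=2\,\E[\Delta^\top N_2\mid B,Z,A,U]=2\,\E[D^\top N_2\mid B,Z,A,U].
\]
By (F3), $P(\|N_2\|^2>2(n+k)+x)\le e^{-x/2}$. With $x_0=2(n+k+\log L)$ this gives $\E(\|N_2\|^2-x_0)_+\le2/L$. Thus $\E\|D^\top N_2\|_F^2\le x_0\E\|D\|_F^2+8n\tau/L$, which proves \eqref{eq:b}.

\emph{Step 2: splitting the divergence.} Given $X$, the columns of $Z$ are independent $\cN(0,I+G)$. Given $(X,Z,A,U)$, the matrix $B$ is Gaussian with mean $X^\top(I+G)^{-1}Z$ and independent columns of covariance $I-X^\top(I+G)^{-1}X$. In the replay model the same formulas hold with $(\hX,\bG)$ in place of $(X,G)$.

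Let $Q$, a function of $U$, have orthonormal rows spanning the row space of $\hX$. It has at most $n$ rows. Put $\Pi=I-Q^\top Q$. Under the replay posterior, $\Pi B$ is standard Gaussian on the range of $\Pi$ and independent of $(QB,Z,A)$. By the chain rule, the left side of \eqref{eq:c} equals $T_1+T_2+T_3$. These are the expected divergences of the laws of $(Z,A)$, of $QB$ given $(Z,A)$, and of $\Pi B$ given $(QB,Z,A)$.

\emph{Step 3: the term $T_1$.} The replay law of $(Z,A)$ depends only on $(\bG,Y)$. By convexity we may condition the true law on $(X,Y)$. By the chain rule, the resulting expected divergence is at most that between the joint laws of $(Z,A,Y)$. These laws share the kernel from $Z$ to $(A,Y)$, so (F4) gives
\[
T_1\le k\,\E\,\KL\big(\cN(0,I+G)\,\|\,\cN(0,I+\bG)\big)\le nk\epsilon^2/2 .
\]

\emph{Step 4: the term $T_2$.} By convexity we may condition the true law on $X$. Put
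\[
V=XQ^\top,\qquad \Lambda=(I+G)^{-1}V,\qquad \Psi=I-V^\top\Lambda,
\]
and define $\hat V,\hat\Lambda,\hat\Psi$ in the same way from $(\hX,\bG)$. The two laws of $QB$ are Gaussian, with means $\Lambda^\top Z$, $\hat\Lambda^\top Z$ and column covariances $\Psi,\hat\Psi$. From $VV^\top\preceq G$ we get $\|\Lambda\|\le1/2$ and $\Psi\succeq(I+V^\top V)^{-1}\succeq I/(1+\tau)$. The same bounds hold for $\hat\Lambda$ and $\hat\Psi$. With $\Xi=V-\hat V=\Delta Q^\top$, direct expansion gives
\[
\Lambda-\hat\Lambda=(I+\bG)^{-1}\big[\Xi+(\bG-G)\Lambda\big],\qquad
\hat\Psi-\Psi=\Xi^\top\Lambda+\hat\Lambda^\top\Xi+\hat\Lambda^\top(\bG-G)\Lambda .
\]
Both matrices have operator norm at most $\omega=\|\Xi\|+\epsilon$.

Condition on $U$ with $H<2^L$. For unit vectors $w,w'$, the variable $w^\top\Xi w'=\langle ww'^\top Q,\Delta\rangle$ is centered and $1/\beta$-sub-Gaussian. The norm $\|\Xi\|$ is at most twice the maximum of these variables over two $1/4$-nets, each of size at most $9^n$. A union bound gives $\E[\|\Xi\|^4\mid U]\le C(n/\beta)^2$. When $H=2^L$ we have $\|\Xi\|^2\le4\tau$. Altogether $(\E\omega^4)^{1/2}\le C(n^2\tau/L+\epsilon^2)$. Also $(\E\|Z\|_F^4)^{1/2}\le Cnk\tau$. By (F4) and Cauchy--Schwarz,
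\[
T_2\le\E\Big[\frac{1+\tau}2\,\omega^2\|Z\|_F^2+\frac{(1+\tau)^2}2\,nk\,\omega^2\Big]\le C\tau^2nk\Big(\frac{n^2\tau}L+\epsilon^2\Big).
\]

\emph{Step 5: the term $T_3$.} Let $f$ be the density of $B$ given $(Z,A,U)$ with respect to the standard Gaussian. It is a mixture over $X$ of densities proportional to $\exp(-\|Z-XB\|_F^2/2)$. Since $X$ is bounded we may differentiate under the integral, and Bayes' rule gives
\begin{equation}\label{eq:score}
\nabla\log f(B)=\E[X^\top N\mid B,Z,A,U].
\end{equation}
Apply the first inequality of (F2) to $\Pi B$, conditionally on $(QB,Z,A,U)$. As $\Pi\hX^\top=0$,
\[
T_3\le\tfrac12\E\|\Pi\nabla\log f(B)\|_F^2\le\tfrac12\E\big\|\E[\Delta^\top N\mid B,Z,A,U]\big\|_F^2\le C\tau^2\delta_0 .
\]
Adding the three bounds proves \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
(1) Take $\epsilon=L^{-1/2}$. Round each entry of $G$ to the nearest multiple of $\epsilon/n$ and add $(\epsilon/2)I$. The result $\bG$ satisfies $0\preceq\bG-G\preceq\epsilon I$ and takes at most $Cn^2\log(n\tau L)$ bits. Set $M'=(M,\bG,H)$ and apply \eqref{eq:c}.

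(2) Let $P'$ be the law under which $U$ has its true distribution, $(B,A)$ is drawn from the replay posterior, and $\cD$ is generated from $(B,A)$. By (1) and Pinsker's inequality, $P'$ is within total variation $\sqrt{\delta/2}$ of the true law. Under $P'$ the replay Bayes rule is optimal among all rules based on $(U,\cD)$. Transferring the two expected losses from $P'$ to $P$ costs at most $2\sqrt{\delta/2}$.

(3) Under log-loss, $P(\cD\mid U)$ is at least as good as any predictor based on $(M,Y)$. The excess log-loss of the replay predictor over it is the expected divergence between the two predictive laws. This is at most $\delta$ by (1) and data processing.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}
\label{app:2}

Here and in Appendix~\ref{app:3}, $d\to\infty$ and $n/d\to0$. Let $\gamma$ denote the law of a matrix with independent $\cN(0,\lambda/d)$ entries. Put
\[
t=n+\sqrt d,\qquad \eta=C\lambda\sqrt{t/d}\to0,\qquad \lambda'=\lambda+\eta .
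\]
By (F3), with probability at least $1-2e^{-t}$, the Gram matrix of the $2n$ rows of $X$ and $X^\circ$ is within $\eta$ of $\lambda I$ in operator norm. In particular $\cE=\{\|G-\lambda I\|\le\eta\}$ has at least this probability.

In all lower bounds we condition on $\cE$. The expected loss is at least $P(\cE)$ times the conditional one. Since $\cE$ depends only on $X$, the conditioned model has the form \eqref{eq:model} with $\tau=O(1)$. Proposition~\ref{prop} applies to it with $\bG=\lambda'I$ and $\epsilon=2\eta$.

\begin{lemma}\label{lem:rate}
Let $\mu$ be a law on $m\times d$ matrices $X$ with $\|XX^\top-\lambda I\|\le\eta$. Let $\bar X$ be its mean and $K=\bar X\bar X^\top/\lambda'$. Then $r(K)\log2\le\KL(\mu\|\gamma)/d+m\eta/\lambda$.
\end{lemma}

\begin{proof}
The covariances of the $d$ columns sum to $\E XX^\top-\bar X\bar X^\top\preceq\lambda'(I-K)$. Subadditivity of entropy, the Gaussian maximum entropy bound and concavity of $\log\det$ give $h(\mu)\le\frac d2\log\det(2\pi e\lambda'(I-K)/d)$. Also $\E\|X\|_F^2\ge m(\lambda-\eta)$. Hence
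\[
\KL(\mu\|\gamma)=-h(\mu)+\frac{md}2\log\frac{2\pi\lambda}d+\frac d{2\lambda}\E\|X\|_F^2
\ge d\,r(K)\log2-\frac{md}2\Big(\log\frac{\lambda'}\lambda+\frac\eta\lambda\Big),
\]
and $\log(\lambda'/\lambda)\le\eta/\lambda$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $K$ be a function of $Y$ with $r(K)\le r_0$ and rank at most $m$, where $m\ge1$. Using a shared random codebook and $d(r_0+Cm\eta/\lambda)$ bits, one can store a matrix whose joint law with $(X,B,Z,A,Y)$ is within total variation $7e^{-t}$ of that of $\tilde X$ in \eqref{eq:mix}.
\end{lemma}

\begin{proof}
Given $(X,Y)$, let $e^\iota$ be the density of $\tilde X$ with respect to $\gamma$. Then
\begin{align*}
\iota(\tilde X)&=d\,r(K)\log2+\frac d{2\lambda}\big(\|\tilde X\|_F^2-\|X^\circ\|_F^2\big),\\
\|\tilde X\|_F^2-\|X^\circ\|_F^2&=\tr\big[K(XX^\top-X^\circ X^{\circ\top})\big]+2\tr\big[(K-K^2)^{1/2}X^\circ X^\top\big].
\end{align*}
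With probability at least $1-2e^{-t}$ the second line is at most $3m\eta$, whatever $K$ is. Put $\iota_0=dr_0\log2+3md\eta/(2\lambda)$ and $\alpha=P(\iota(\tilde X)>\iota_0\mid X,Y)$, so that $\E\alpha\le2e^{-t}$.

Draw $\lceil2te^{\iota_0}\rceil$ independent codewords from $\gamma$. Accept a codeword $c$ with probability $e^{\iota(c)-\iota_0}1\{\iota(c)\le\iota_0\}$, and store the index of the first accepted one. An accepted codeword has the law of $\tilde X$ conditioned on $\iota\le\iota_0$. None is accepted with probability at most $e^{-2t(1-\alpha)}\le e^{-t}+2\alpha$. The total variation error is therefore at most $3\E\alpha+e^{-t}$.
\end{proof}

Since we bound expected losses, the codebook can afterwards be fixed by averaging.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
\emph{Continuity.} In the mixing problem, $Z$ has independent $\cN(0,1+\lambda)$ entries. Given $(Z,A,Y)$, the matrix $W$ is Gaussian with mean $\sqrt\lambda K^{1/2}Z/(1+\lambda)$ and column covariance $I-bK\succeq I/(1+\lambda)$. By (F4) and Pinsker's inequality, changing $\lambda$ and $K^{1/2}$ by $o(1)$, uniformly in $Y$, changes the law of $(A,Y,W)$ by $o(1)$ in total variation. By convexity, $r(sK)\le s\,r(K)$ for $s\in[0,1]$. Also $\|K\|\le1-2^{-2r(K)}$. It follows that $\cR_{\rm mix}$ is jointly continuous in $\lambda>0$ and $R\ge0$.

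\emph{Upper bound.} Let $R>0$, and take any strategy for the mixing problem at a rate $R'<R$. For large $d$, Lemma~\ref{lem:code} stores $\tilde X$ in $\lfloor Rd\rfloor$ bits. Use $W=\tilde XB/\sqrt\lambda$. Given $B$, the rows of $XB/\sqrt\lambda$ and $X^\circ B/\sqrt\lambda$ are independent $\cN(0,B^\top B/d)$, and $B^\top B/d\to I$ in probability. So $(A,Y,W)$ converges in total variation to its law in the mixing problem. Let $R'\uparrow R$. For $R=0$, use the labels alone.

\emph{Lower bound.} Take any memory of $S=\lfloor Rd\rfloor$ bits and condition on $\cE$. Apply Proposition~\ref{prop} with $L=\lceil\sqrt d\rceil$, so that the right side of \eqref{eq:c} tends to $0$. Let $K=\hX\hX^\top/\lambda'$.

We first bound the rate. Let $\iota$ be the log-density of $P(X\mid Y)$ with respect to $\gamma$, evaluated at $X$. The density of $P(X\mid U)$ with respect to $P(X\mid Y)$ is at most $1/P(M,H\mid Y)$. Hence
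\[
\KL(P(X\mid U)\|\gamma)\le-\log P(M,H\mid Y)+\E[\iota_+\mid U].
\]
The first term exceeds $(S+2L)\log2$ with probability at most $2^{-L}$. For the second, $\E\iota_+\le\E\iota+1=I(X;Y)-\log P(\cE)+1=O(1)$ by \eqref{eq:info}. By Markov's inequality and Lemma~\ref{lem:rate}, $P(r(K)>R')\to0$ for every $R'>R$.

Now consider the following strategy for the mixing problem with parameter $\lambda'$. On seeing $Y$, draw $U$ from $P(U\mid Y)$, choose the corresponding $K$, and observe $W$. Generate a standard Gaussian $B$ conditioned on $\hX B=(\lambda'K)^{1/2}W$, and apply the original rule to $(M,Y,B)$.

Given $(Z,A,U)$, the matrix $(\lambda'K)^{1/2}W$ is Gaussian with mean $\lambda'KZ/(1+\lambda')$ and column covariance $\lambda'K-\lambda'^2K^2/(1+\lambda')$. This is the conditional law of $\hX B$ in the replay model. So, given $U$, the triple $(B,Z,A)$ produced by the strategy has exactly the replay posterior. The marginal law of $Y$, and hence of $U$, is within $o(1)$ of the true one by (F4). By \eqref{eq:c}, the expected loss of the strategy is within $o(1)$ of that of the memory. Replace $K$ by $0$ when $r(K)>R'$, and fix the auxiliary randomness by averaging. Continuity gives $\liminf\cR_d(S)\ge\cR_{\rm mix}(R')$. Let $R'\downarrow R$.
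\end{proof}

\section{Proof of Theorem~\ref{thm:3}}
\label{app:3}

We write $\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$ and $P_a=I-aa^\top$.

\subsection{The shape of $\phi$}

The derivative $\phi'(R)$ is a positive constant times $\kappa(1-\kappa)(2-b\kappa)/(1-b\kappa)^2$. This is positive on $(0,1)$ and vanishes at both ends. For $c>0$, the cubic $\kappa(1-\kappa)(2-b\kappa)-c(1-b\kappa)^2$ is negative at $1$ and tends to $+\infty$. It therefore has at most two roots in $(0,1)$. So $\phi'$ first increases and then decreases, and the same is true of $R\phi'-\phi$, which goes from $0$ to $-\phi(\infty)$. Hence $R^*$ is unique and $\phi$ is concave beyond it. The function $\bar\phi$ is thus continuous, nondecreasing and concave, and $\bar\phi\ge\phi$.

The same argument applies to $\kappa^2$ as a function of $R$. Since $4R(1-\kappa)\log2>\kappa$ at $R=0.9$, the ratio $\kappa^2/R$ has positive derivative on $(0,0.9]$. The factor $1/(1-b\kappa)$ also increases, so $R^*>0.9$.

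\subsection{Reduction to Fisher information}

Condition on $\cE$. Put $\theta=Ba$, and from now on write $N$ for the standard Gaussian vector $Na$, so that $u=X\theta+N$. The tuple $(X,\theta,u,Y,M)$ is an instance of \eqref{eq:model} with $k=1$, and it is independent of $(a,BP_a)$. Let $f$ be the density of $\theta$ given $(M,Y)$ with respect to the standard Gaussian. This conditional law is a mixture of Gaussians with covariances between $I/(1+\tau)$ and $I$, so $f$ is smooth and positive. As in \eqref{eq:score},
\[
\cJ:=\E\|\nabla\log f(\theta)\|^2=\big\|\E[X^\top N\mid\theta,M,Y]\big\|_{L^2}^2 .
\]

The posterior density of $a$ given $(M,Y,B)$ is proportional to $f(Ba)$. Its score on the sphere is $s=P_aB^\top\nabla\log f(\theta)$, and the independence above gives $\E\|s\|^2=(k-1)\cJ$. Let $\hat a$ be an estimator with expected loss $\ell$. The tangent field $v(a)=\langle a,\hat a\rangle P_a\hat a$ has divergence $1-k\langle a,\hat a\rangle^2$, and $\E\|v\|^2\le\ell$. Integration by parts gives $\E\langle v,s\rangle=k-1-k\ell$. By Cauchy--Schwarz, $(k-1-k\ell)^2\le\ell(k-1)\cJ$, and so
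\begin{equation}\label{eq:vt}
\ell\ge\frac{k-1}{\cJ+2k}.
\end{equation}

To bound $\cJ$ we use Proposition~\ref{prop} with $k=1$ and $L=\lceil n\sqrt{nd}\,\rceil$. Then $n^2\ll L\ll nd$, and the right sides of \eqref{eq:a}, \eqref{eq:b}, \eqref{eq:c} are $o(1)$, $o(n)$, $o(n)$. Let $K=\hX\hX^\top/\lambda'$. By \eqref{eq:info},
\[
\E\,\KL(P(X\mid U)\|\gamma)=I(X;U)-\log P(\cE)\le(S+L)\log2+O(n).
\]
Lemma~\ref{lem:rate} therefore gives
\begin{equation}\label{eq:rate}
\E\,r(K)\le S/d+o(n).
\end{equation}

\subsection{Lower bound in part (1)}

Here $S=o(nd)$. Since $\tr K\le2r(K)\log2$, \eqref{eq:rate} gives $\E\tr K=o(n)$, that is, $\E\|\hX\|_F^2=o(n)$.

Let $P_0$ be the law under which the pairs $(u_i,y_i)$ are independent with $u_i\sim\cN(0,1+\lambda)$. For large $d$ and every function $h\ge0$,
\begin{equation}\label{eq:P0}
\KL\big(P(u,Y\mid X)\,\|\,P_0\big)\le n\eta^2/2=o(n),\qquad \E h(u_i,y_i)\le C(\E_0h^2)^{1/2}.
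\end{equation}
The first bound is (F4). The second is Cauchy--Schwarz, since $u_i$ given $X$ is centered Gaussian with variance within $\eta$ of $1+\lambda$.

Write $\psi$ for the vector $(\psi(y_i))_i$. Then $\|\psi\|^2/n\to\E_0\psi(y_1)^2$ in $L^1$. To see this, truncate the summands, at a cost controlled by the second bound in \eqref{eq:P0}. A fixed deviation of the truncated average has $P_0$-probability $e^{-\Omega(n)}$. It therefore has $P$-probability $o(1)$, by (F1) and the first bound.

Decompose $N=\psi/(1+\lambda)+\zeta$, where
\[
\zeta=\underbrace{N-(I+G)^{-1}u}_{\zeta_1}+\underbrace{\big[(I+G)^{-1}-(1+\lambda)^{-1}I\big]u}_{\zeta_2}+\frac{u-\psi}{1+\lambda}.
\]

\emph{The part $\zeta$ is lost.} We claim that $\E\|\hX^\top\zeta\|^2=o(n)$. Given $(X,u,U)$, the vector $\zeta_1$ is centered with covariance at most $I$. Hence $\E\|\hX^\top\zeta_1\|^2\le\E\|\hX\|_F^2=o(n)$. Next, $\E\|\zeta_2\|^2\le\eta^2\E\|u\|^2=o(n)$.

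For the last term, let $\bar u_i$ be $u_i$ clipped to $[-c,c]$, and put $w_i=\bar u_i-\E_0[\bar u_i\mid y_i]$. By \eqref{eq:P0}, $\E\|u-\psi-w\|^2/n$ tends to $0$ as $c\to\infty$, uniformly in $n$. Under $P_0(\cdot\mid Y)$ the vector $w$ is centered and $c^2$-sub-Gaussian. Write $e^{\|x\|^2/2}=\E e^{\langle g,x\rangle}$ with $g$ standard Gaussian. For fixed $0\preceq K\preceq I$ this yields
\[
\log\E_0\big[e^{w^\top Kw/(4c^2)}\mid Y\big]\le-\tfrac12\log\det(I-K/2)\le\tfrac12\tr K .
\]
Apply (F1) given $(X,U)$, noting that $P(u\mid X,U)=P(u\mid X,Y)$. With \eqref{eq:P0} we get $\E\,w^\top Kw\le4c^2(o(n)+\frac12\E\tr K)=o(n)$. Letting $c\to\infty$ proves the claim.

By \eqref{eq:b}, $\E[\Delta^\top N\mid\theta,u,U]$ is $o(\sqrt n)$ in $L^2$. So is $\E[\Delta\mid\theta,u,U]^\top\psi$, by \eqref{eq:a}, the bound $\|\Delta\|=O(1)$, and the $L^1$ convergence of $\|\psi\|^2/n$. Together with the claim and Jensen's inequality,
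\[
\big\|\E[X^\top\zeta\mid\theta,M,Y]\big\|_{L^2}=o(\sqrt n).
\]

\emph{The gradient part.} Let $e=\psi/\|\psi\|$, or any fixed unit vector if $\psi=0$. Put $\bar g=\E[X^\top e\mid\theta,M,Y]$, so that $\|\bar g\|^2\le\lambda'$. Apply Lemma~\ref{lem:rate} with $m=1$ to the law of $e^\top X$ given $(\theta,M,Y)$. By data processing and \eqref{eq:info}, the expected divergence of this law from $\gamma$ is at most $I(X;\theta,M,Y)-\log P(\cE)\le S\log2+O(n)$. Thus $\E\,r(\|\bar g\|^2/\lambda')\le S/d+o(1)$, and Jensen's inequality gives $\E\|\bar g\|^2\le\lambda(1-2^{-2R})+o(1)$. Consequently
\[
\sqrt\cJ\le\frac{(\E\|\psi\|^2\|\bar g\|^2)^{1/2}}{1+\lambda}+o(\sqrt n)\le\sqrt{n(1-2^{-2R})J_1}+o(\sqrt n).
\]
By \eqref{eq:vt}, this proves the lower bound, including the case $J_1=0$.

\subsection{Lower bound in part (2)}

Now $Y=u$. Split $N=N_1+N_2$ as before and put $v=X\theta+N_1$. Apply Proposition~\ref{prop}, with the same $L$, to the inputs $\sqrt2X$, features $\sqrt2v$, labels $Y=v+N_2$ and $\bG=2\lambda'I$. The bound \eqref{eq:rate} is unchanged. In the original scale the replay model is
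\[
v\sim\cN\big(\hX\theta,\tfrac12I+\Sigma\big),\qquad Y=v+N_2,\qquad \Sigma=\lambda'(I-K).
\]
Its posterior $\rho$ of $(\theta,v)$ is at expected divergence $o(n)$ from the true one.

Since $N_1-N_2$ is independent of $(X,\theta,U)$, we may replace $N$ by $2N_1$ or by $2N_2$ inside expectations conditional on $(\theta,U)$. Using $2N_1$ with $\Delta$, and $2N_2$ with $\hX$, \eqref{eq:b} gives
\[
\E[X^\top N\mid\theta,U]=2\hX^\top\big(Y-\E[v\mid\theta,U]\big)+o_{L^2}(\sqrt n).
\]
Under $\rho$, the law of $v$ given $\theta$ is Gaussian with covariance at most $I$, and $2(Y-\E_\rho[v\mid\theta])=(I+\Sigma)^{-1}(Y-\hX\theta)$. By (F1) and the chain rule,
\[
\E[X^\top N\mid\theta,U]=\sigma(\theta)+o_{L^2}(\sqrt n),\qquad \sigma(\theta)=\hX^\top(I+\Sigma)^{-1}(Y-\hX\theta).
\]

Under $\rho$ we have $\theta\sim\cN(\bar\theta,\Psi)$, with $\bar\theta=\hX^\top Y/(1+\lambda')$ and $\Psi=I-\hX^\top\hX/(1+\lambda')$. The map $\sigma$ is $\lambda'$-Lipschitz. By the transport inequality in (F2), drawing $\theta$ from $\rho$ rather than from its true posterior changes $\|\sigma(\theta)\|_{L^2}$ by $o(\sqrt n)$. Since $\sigma$ is the gradient of the replay log-likelihood, $\sigma(\theta)=\theta-\Psi^{-1}(\theta-\bar\theta)$. Let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $K$ and $b'=\lambda'/(1+\lambda')$. Then
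\[
\E_\rho\|\sigma(\theta)\|^2=\|\bar\theta\|^2+\tr\big[(I-\Psi)^2\Psi^{-1}\big]=\|\bar\theta\|^2+\sum_{i=1}^n\frac{b'^2\kappa_i^2}{1-b'\kappa_i}.
\]
We have $\E\|\bar\theta\|^2\le\lambda'\E\|Y\|^2/(1+\lambda')^2\le nb'$. The sum equals $\sum_i\phi(r(\kappa_i))+o(n)$, and $\sum_ir(\kappa_i)=r(K)$. By Jensen's inequality and \eqref{eq:rate},
\[
\cJ\le\big\|\E[X^\top N\mid\theta,U]\big\|_{L^2}^2\le nb+n\,\bar\phi\big(\E\,r(K)/n\big)+o(n)\le n\big(b+\bar\phi(R)\big)+o(n).
\]
By \eqref{eq:vt}, this proves the lower bound.

\subsection{Upper bounds}

We no longer condition on $\cE$. Store $\tilde X$ by Lemma~\ref{lem:code}, whose error $7e^{-t}$ is $o(1/n)$. Put $\Gamma=B^\top B/d$ and $W=\tilde XB\Gamma^{-1/2}/\sqrt\lambda$. Given $(B,a)$, the pair $(Y,W)$ is distributed exactly as in the mixing problem with head $a_B=\Gamma^{1/2}a/\|\Gamma^{1/2}a\|$ and parameter $\lambda_B=\lambda a^\top\Gamma a$. By (F3), $\E\|a_B-a\|^2=O(1/d)=o(1/n)$, and $|\lambda_B-\lambda|\le d^{-1/4}$ except with probability $o(1/n)$. The square root of the loss equals $\|\hat a\hat a^\top-aa^\top\|_F/\sqrt2$ and obeys the triangle inequality. It is therefore enough to treat the mixing problem with a fixed head $a$, along an arbitrary sequence of parameters tending to $\lambda$.

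(1) Assume $J_1>0$. Take $K=\kappa_0ee^\top$ with $e=\psi/\|\psi\|$. Lemma~\ref{lem:code} with $m=1$ allows $\kappa_0\to1-2^{-2R}$. Let $W_0=W^\top e$ and $\hat a_0=W_0/\|W_0\|$. The vector $P_aW_0$ is standard Gaussian on $a^\perp$ and independent of $(Y,\langle W_0,a\rangle)$. Moreover,
\[
\langle W_0,a\rangle=\sqrt{\kappa_0}\,\frac{\sum_i\psi(y_i)(Fa)_i}{\|\psi\|}+\sqrt{1-\kappa_0}\,e^\top N'a,\qquad
\E[\psi(y_i)(Fa)_i]\to\frac{\sqrt\lambda\,\E_0\psi(y_1)^2}{1+\lambda}.
\]
The summands here and in $\|\psi\|^2$ are independent across $i$, and have bounded fourth moments as in \eqref{eq:P0}. So $\langle W_0,a\rangle/\sqrt n$ is within any fixed distance of $\sqrt{\kappa_0J_1}$, except with probability $O(n^{-2})$. Hence
\begin{equation}\label{eq:a0}
\hat a_0=a+\frac{P_aW_0}{\sqrt{n\kappa_0J_1}}+o_{L^2}(n^{-1/2}),
\end{equation}
and the expected loss is $(k-1+o(1))/(n\kappa_0J_1)$.

(2) Let $R'=\max(R,R^*)$, $\kappa=1-2^{-2R'}$, $\kappa_0=1-1/n$ and $e=Y/\|Y\|$. Choose orthonormal vectors $e_1,\dots,e_m$ orthogonal to $Y$, and take
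\[
K=\kappa_0ee^\top+\kappa\sum_{j=1}^me_je_j^\top,\qquad r(K)=\tfrac12\log_2n+mR'.
\]
Lemma~\ref{lem:code} allows $m=(R/R'-o(1))n\le n-1$. Given $Y$, the vector $Fa$ is Gaussian with mean parallel to $Y$ and covariance $(1-b_n)I$, where $b_n\to b$. So the vectors $W_j=W^\top e_j$ are independent $\cN(0,I-b_n\kappa aa^\top)$, and are independent of $(Y,W_0)$.

Let $\Theta=\frac1m\sum_jW_jW_j^\top-(I-b_n\kappa aa^\top)$, so that $\E\|\Theta\|^4=O(m^{-2})$. Let $\hat a_1$ be a unit eigenvector of $\sum_jW_jW_j^\top$ with the smallest eigenvalue, signed so that $\langle\hat a_1,\hat a_0\rangle\ge0$. Then $\langle\hat a_1,a\rangle>0$ except with probability $O(n^{-2})$. First-order perturbation of a simple eigenvalue gives
\[
\hat a_1=a-\frac{P_a\Theta a}{b_n\kappa}+o_{L^2}(n^{-1/2}),\qquad
\E\Big\|\frac{P_a\Theta a}{b_n\kappa}\Big\|^2=\frac{(k-1)(1-b_n\kappa)}{m\,b_n^2\kappa^2}=\frac{k-1+o(1)}{m\,\phi(R')}.
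\]
The leading error terms here and in \eqref{eq:a0} are independent and centered, and $\kappa_0J_1\to b$. Let $\bar a$ be the average of $\hat a_0$ and $\hat a_1$ with weights proportional to $nb$ and $m\phi(R')$. Then
\[
\E\|\bar a-a\|^2=\frac{k-1+o(1)}{nb+m\phi(R')}=\frac{k-1+o(1)}{n\,(b+\bar\phi(R))}.
\]
The loss of $\bar a/\|\bar a\|$ is the squared distance from $a$ to the line through $\bar a$, which is at most $\|\bar a-a\|^2$. This completes the proof of Theorem~\ref{thm:3}. \qed

\end{document}
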